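# The Symmetric Cone Proximal Multiplier Algorithm without Lagrange Multipliers: Regular Distances, Bounded Solution Sets and a Sharp Error Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** - *We study the symmetric cone proximal multiplier algorithm of Papa Quiroz et al. (2023) on separable convex problems that have a nonempty bounded solution set but may have no Slater point and no Lagrange multiplier. The proximal distances are assumed to be regular: their induced distances are continuous up to the boundary of the cone and grow at most quadratically. The subgradient errors may be of order $k^{-1/2}$, so they need not be summable. Under a standard step size condition, the primal iterates are bounded. If the solution is unique, they converge to it. If the induced distances are quadratic, they approach the solution set even when it is not a singleton. Two counterexamples with unique solutions mark the limits of the result. Convergence can fail under any tolerance $\bar\varepsilon_k$ with $\sqrt k\,\bar\varepsilon_k\to\infty$, and it can fail with summable errors for the Kullback–Leibler distance, which is not regular.*

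**Keywords** - *Symmetric cone optimization, Proximal distances, Proximal method of multipliers, Constraint qualifications, Inexact subproblems.*

## 1. Introduction

This paper concerns the symmetric cone proximal multiplier algorithm (SC-PMA) of Papa Quiroz, Cano Lengua, Lopez Luis and Ichpas Tapia [1]. We ask what it does when the problem has no Lagrange multiplier and the subproblems are solved coarsely.

Let $\mathbb V_1,\mathbb V_2$ be finite-dimensional Euclidean Jordan algebras with cones of squares $\mathcal K_1,\mathcal K_2$. The problem is

$$\min\{f(x)+g(z):\ \mathbb Ax+\mathbb Bz=b,\ x\in\mathcal K_1,\ z\in\mathcal K_2\},\tag{P}$$

where $f,g$ are closed proper convex functions, $\mathbb A,\mathbb B$ are linear maps into $\mathbb R^m$, and $b\in\mathbb R^m$.

The predictor-corrector proximal multiplier (PCPM) method of Chen and Teboulle [2] predicts a multiplier, takes independent proximal steps in $x$ and $z$, and then corrects the multiplier. It was extended to logarithmic-quadratic, Bregman and general proximal distances in [3], [4] and [5], respectively. SC-PMA is its version for symmetric cones.

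Theorem 3.1 of [1] states that, under conditions on the distances, the iterates of SC-PMA are bounded and their limit points are saddle points. Under further conditions, they converge. Its standing assumptions are (A) existence of a solution, (B) a Slater condition, and (C) summable errors. The proof tracks the distance to a saddle point, whose existence comes from (B).

Less is known when there is no saddle point. For the exact Euclidean primal-dual hybrid gradient method, Malitsky [6] proved that the limit points of the *averaged* iterates are optimal if the solution set is bounded and the objective is bounded below. For Douglas–Rachford splitting and ADMM under strong duality, Ryu, Liu and Yin [7] obtained convergence of the averages and of the lower limit of the objective values. Andrews, Carpentier and Taylor [8] treated the iterates of the classical augmented Lagrangian method with summable errors; see also [9]. That method is a proximal point method on the dual function, and it does not decompose (P).

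We remove (B) and weaken (C) for problems with a bounded solution set, using the regular distances of Definition 2.2 and the step sizes (D) of Section 3.4. The errors may be $O(k^{-1/2})$ plus a summable term. Theorem 3.1 below gives three conclusions:

- The primal iterates are bounded.
- If the solution is unique, the whole primal sequence converges to it.
- If the induced distances are quadratic, every primal limit point is optimal, with no uniqueness assumption.

We know of no earlier last-iterate theorem for these methods, in the absence of multipliers, that covers nonquadratic induced distances or nonsummable errors. Theorem 4.1 shows that the order $k^{-1/2}$ is optimal and that regularity cannot be omitted. Our theorem does not contain that of [1], which under (B) also allows unbounded solution sets and other distances.

The main tool is Proposition 3.2. It compares the last iterate with one exact augmented Lagrangian step, and it does not require the iteration to be nonexpansive. Its proof uses suffix averages and moving test points, ideas from the last-iterate analysis of subgradient methods [10, 11]. The estimate is related to Güler's residual bound for the proximal point method [12]. Lemma 3.5 uses the classical comparison of two discretized monotone flows [13]. Our second counterexample exploits the long memory of entropic updates, which Cai et al. [14] used to prove slow convergence in games.

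Section 2 introduces the distances. Section 3 recalls the algorithm and proves convergence. Section 4 contains the counterexamples.

## 2. Preliminaries

We write $\partial_\varepsilon f$ for the $\varepsilon$-subdifferential of $f$, $\delta_{\mathcal K}$ for the indicator function of $\mathcal K$, and $t_+=\max\{t,0\}$.

### 2.1. Euclidean Jordan Algebra

The facts in this subsection are needed only for the examples, in which we take $\langle u,v\rangle=\operatorname{tr}(u\circ v)$.

The cone of squares $\mathcal K$ of a Euclidean Jordan algebra $\mathbb V$ is self-dual. Each $u\in\mathbb V$ has a spectral decomposition $u=\sum_i\xi_i(u)c_i$ with orthonormal idempotents $c_i$; see [15]. If $\varphi$ is convex and differentiable on $(0,\infty)$, then $\sum_i\varphi(\xi_i(u))$ is convex on $\operatorname{int}\mathcal K$, with gradient $\sum_i\varphi'(\xi_i(u))c_i$ [16].

For $v\in\mathcal K$, the function $u\mapsto\langle v,u^{-1}\rangle$ is convex on $\operatorname{int}\mathcal K$ [17]. Hence $u\mapsto\langle v,u^a\rangle$ is concave for $0<a<1$, by the formula

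$$t^a=\frac{\sin\pi a}{\pi}\int_0^\infty\Big(1-\frac s{t+s}\Big)s^{a-1}\,ds.$$

### 2.2. Proximal Distances

The notions of proximal and induced distance are due to Auslender and Teboulle [18]. We use the following versions.

**Definition 2.1.** *A function $H:\mathbb V\times\operatorname{int}\mathcal K\to[0,+\infty]$ is a proximal distance if, for every $v\in\operatorname{int}\mathcal K$, the function $H(\cdot,v)$ is closed and convex, vanishes at $v$, is finite and differentiable on $\operatorname{int}\mathcal K$, and has no subgradient outside $\operatorname{int}\mathcal K$.*

**Definition 2.2.** *A function $D:\mathcal K\times\operatorname{int}\mathcal K\to[0,\infty)$ is an induced distance of $H$ if*

$$\langle\nabla_1H(u,v),w-u\rangle\le D(w,v)-D(w,u)\qquad(u,v\in\operatorname{int}\mathcal K,\ w\in\mathcal K).\tag{2.1}$$

*We call $H$ regular if it has an induced distance that extends continuously to $\mathcal K\times\mathcal K$, vanishes on the diagonal, and satisfies $D(u,v)\le C(1+\|u\|^2+\|v\|^2)$ for some $C$. The induced distance is quadratic if it is a multiple of $\|u-v\|^2$.*

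Conditions (B1) and (B1′) of [1] give (2.1) with $D(u,v)=H(u,v)$ and $D(u,v)=H(v,u)$, respectively, provided these values are finite. Regularity strengthens the continuity conditions (B3) and (B3′) of [1].

**Example 2.1 (power distances).** Let $1<q<2$ and $\psi(u)=\operatorname{tr}(u^q)$ on $\mathcal K$. Put $D(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$ and

$$H(u,v)=D(v,u)=\psi(v)+(q-1)\psi(u)-q\langle v,u^{q-1}\rangle\qquad(u\in\mathcal K).$$

See [19, 20] for constructions of this kind. The function $H(\cdot,v)$ is convex, and at boundary points its derivative in the direction of the unit element is $-\infty$.

We have $\nabla_1H(u,v)=\nabla\psi(u)-\nabla\psi(v)-s$, where

$$s=\nabla\psi(u)+\nabla^2\psi(u)(v-u)-\nabla\psi(v).$$

The concavity noted above gives $s\in\mathcal K$, and homogeneity gives $\langle s,u\rangle=D(u,v)-(q-1)H(u,v)$. Therefore

$$\langle\nabla_1H(u,v),w-u\rangle\le D(w,v)-D(w,u)-(q-1)H(u,v).$$

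So $H$ satisfies (B1′) and is regular on every symmetric cone. This induced distance is not quadratic.

**Example 2.2 (logarithmic-quadratic distances).** Suppose that $\nabla_1H(u,v)=2(u-v)-s$ with $s\in\mathcal K$ and $\langle s,u\rangle\le\|u-v\|^2$. Then (2.1) holds with $D(u,v)=\|u-v\|^2$.

On $\mathbb R^n_+$ this applies, with $s_i=(u_i-v_i)^2/u_i$, to the distance of [21] that is used in the experiments of [1]:

$$H(u,v)=\tfrac12\|u-v\|^2+\sum_i\big(v_i^2\log(v_i/u_i)+u_iv_i-v_i^2\big).$$

On a general symmetric cone, let $\mu$ be the least eigenvalue of $v$, and let $\varphi(t)=\int_t^\infty(1-\tau)_+^2\tau^{-1}d\tau$ for $t>0$. One may take

$$H(u,v)=\|u-v\|^2+\mu^2\sum_i\varphi(\xi_i(u)/\mu)\qquad(u\in\operatorname{int}\mathcal K).$$

Here $s=\sum_i(\mu-\xi_i(u))_+^2\,\xi_i(u)^{-1}c_i$. Since $\langle v,c_i\rangle\ge\mu$, we get $\langle s,u\rangle\le\sum_i\langle v-u,c_i\rangle^2\le\|u-v\|^2$.

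## 3. Methodology

We fix notation, recall SC-PMA, and derive the estimates that lead to Theorem 3.1.

### 3.1. The Problem

Put $u=(x,z)$, $\mathcal K=\mathcal K_1\times\mathcal K_2$ and

$$F(u)=f(x)+g(z)+\delta_{\mathcal K}(u),\quad r(u)=\mathbb Ax+\mathbb Bz-b,\quad L(u,y)=F(u)+\langle y,r(u)\rangle.$$

Let $S$ be the solution set of (P), $F^*$ its optimal value, and $d(u)=\operatorname{dist}(u,S)$.

Even a problem with a unique solution can lack multipliers. An example is

$$\min\{-2X_{12}:\ X_{11}=0,\ X_{22}=1,\ X\in\mathcal S^2_+\}.$$

Its only feasible point has value $0$. For any $y$, the Lagrangian at $X=(t,1)^T(t,1)$ equals $-2t+y_1t^2$, which is negative for small $t>0$.

### 3.2. Proximal Multiplier Algorithm

For $i=1,2$, let $H_i$ be a proximal distance on $\mathcal K_i$, let $\theta_i>0$, and set

$$H_{\theta_i}(v,v')=H_i(v,v')+\tfrac{\theta_i}2\|v-v'\|^2.$$

We suppose that $\operatorname{dom}f$ meets $\operatorname{int}\mathcal K_1$ and that $\operatorname{dom}g$ meets $\operatorname{int}\mathcal K_2$. This condition does not involve the linear constraint, and it is necessary for Step 2 below. It is also sufficient, by strong convexity of the subproblems and the subdifferential sum rule.

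### 3.3. Algorithm SC-PMA

**Step 0.** Choose $u^0=(x^0,z^0)\in\operatorname{int}\mathcal K$ and $y^0\in\mathbb R^m$. Repeat Steps 1–3 for $k=0,1,\dots$

**Step 1.** Set $p^{k+1}=y^k+\lambda_kr(u^k)$.

**Step 2.** Find $u^{k+1}=(x^{k+1},z^{k+1})\in\operatorname{int}\mathcal K$ with

$$-\mathbb A^*p^{k+1}-\lambda_k^{-1}\nabla_1H_{\theta_1}(x^{k+1},x^k)\in\partial_{\varepsilon_k}f(x^{k+1}),$$

$$-\mathbb B^*p^{k+1}-\lambda_k^{-1}\nabla_1H_{\theta_2}(z^{k+1},z^k)\in\partial_{\zeta_k}g(z^{k+1}).$$

**Step 3.** Set $y^{k+1}=y^k+\lambda_kr(u^{k+1})$.

### 3.4. Convergence Analysis of Algorithm SC-PMA

In this subsection $H_1,H_2$ are regular, with induced distances $D_1,D_2$, and the following assumptions hold.

**(A′)** $F^*$ is finite, and $S$ is nonempty and bounded.

**(C′)** $\varepsilon_k,\zeta_k\ge0$, and $\sum_k\big(\varepsilon_k+\zeta_k-c/\sqrt{k+1}\big)_+<\infty$ for some $c\ge0$.

**(D)** There are $\eta,\bar\lambda>0$ and $\vartheta\in(0,1)$ such that, for all $k$,

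$$\eta\le\lambda_k\le\bar\lambda,\qquad\lambda_k^2\big(\|\mathbb A\|^2/\theta_1+\|\mathbb B\|^2/\theta_2\big)\le1-\vartheta.$$

The last inequality follows from the step size bounds of [1]. It is familiar in the Euclidean case, where even longer constant steps are known to work when a saddle point exists [22].

Write $w=(u,y)$, $w^k=(u^k,y^k)$, $\|u\|_\theta^2=\theta_1\|x\|^2+\theta_2\|z\|^2$, and

$$D_\theta(u,u')=D_1(x,x')+D_2(z,z')+\tfrac12\|u-u'\|_\theta^2,\qquad E(w,w')=D_\theta(u,u')+\tfrac12\|y-y'\|^2,$$

$$\Delta_k^2=\|w^{k+1}-w^k\|^2+\|p^{k+1}-y^{k+1}\|^2,\qquad a_k=\lambda_k(\varepsilon_k+\zeta_k),\qquad t_k=\sum_{i<k}\lambda_i.$$

Fix $u^*\in S$. The letter $C$ denotes constants that may change from line to line. They do not depend on iteration indices or on the auxiliary quantities $h,\phi,\alpha,\beta,B,\epsilon,\Lambda$ introduced below. Note that $\|w-w'\|^2\le CE(w,w')$.

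**Proposition 3.1.** *There is $c_0>0$ such that, for all $k\ge0$ and $w=(u,y)\in\operatorname{dom}F\times\mathbb R^m$,*

$$\lambda_k\big[L(u^{k+1},y)-L(u,p^{k+1})\big]\le E(w,w^k)-E(w,w^{k+1})-c_0\Delta_k^2+a_k.\tag{3.1}$$

*Only (2.1) and (D) are needed for this.*

**Proof.** This is the usual PCPM estimate [1, 2]. Write $p=p^{k+1}$. Step 2 and (2.1) give

$$\lambda_k[L(u^{k+1},p)-L(u,p)]\le D_\theta(u,u^k)-D_\theta(u,u^{k+1})-\tfrac12\|u^{k+1}-u^k\|_\theta^2+a_k.$$

By Step 3, $\lambda_k[L(u^{k+1},y)-L(u^{k+1},p)]=\langle y-p,y^{k+1}-y^k\rangle$, which equals

$$\tfrac12\big(\|y-y^k\|^2-\|y-y^{k+1}\|^2+\|p-y^{k+1}\|^2-\|p-y^k\|^2\big).$$

Since $y^{k+1}-p=\lambda_k(r(u^{k+1})-r(u^k))$, assumption (D) gives $\|p-y^{k+1}\|^2\le(1-\vartheta)\|u^{k+1}-u^k\|^2_\theta$. Adding the two relations, we obtain (3.1) with $\frac\vartheta2\|u^{k+1}-u^k\|_\theta^2+\frac12\|p-y^k\|^2$ in place of $c_0\Delta_k^2$. This quantity dominates a fixed multiple of $\Delta_k^2$. ∎

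**Lemma 3.1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $u\in\operatorname{dom}F$,*

$$d(u)\le\epsilon+C_\epsilon\big[(F(u)-F^*)_++\|r(u)\|\big],\tag{3.2}$$

$$F(u)\ge F^*-\epsilon-C_\epsilon\|r(u)\|.\tag{3.3}$$

**Proof.** The function $G=(F-F^*)_++\|r\|$ is closed and convex, and its zero set is $S$. So $G\ge\kappa$ on the compact set $\{d=\epsilon\}$ for some $\kappa>0$. If $d(u)>\epsilon$, convexity on the segment joining $u$ to its projection on $S$ gives $G(u)\ge\kappa d(u)/\epsilon$. This proves (3.2).

If (3.3) fails, there are points $u_n$ with $F(u_n)<F^*-\epsilon-n\|r(u_n)\|$. By (3.2), $\|u_n\|\le C(1+\|r(u_n)\|)$. Since $F$ has an affine minorant, $F(u_n)\ge-C(1+\|r(u_n)\|)$. Thus $r(u_n)\to0$ and $\{u_n\}$ is bounded. Any limit point is feasible with value at most $F^*-\epsilon$, a contradiction. ∎

**Lemma 3.2.** *We have $\|w^N\|=o(\sqrt N)$.*

**Proof.** The average $\bar u=t_N^{-1}\sum_{k<N}\lambda_ku^{k+1}$ satisfies $r(\bar u)=(y^N-y^0)/t_N$. Sum (3.1) with $w=(u^*,0)$. Convexity, (C′) and (3.3) give

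$$E(w,w^N)\le C\sqrt N+t_N(F^*-F(\bar u))\le C\sqrt N+\epsilon\bar\lambda N+C_\epsilon\|y^N-y^0\|.$$

Hence $\limsup\|w^N\|^2/N\le C\epsilon$ for every $\epsilon>0$. ∎

We now define the point that takes the place of a saddle point. For $N\ge1$ and $h>0$, a *reference point* $\hat w=(\hat u,\hat y)$ is given by

$$\hat u\in\arg\min_u\big\{L(u,y^N)+\tfrac h2\|r(u)\|^2\big\},\qquad\hat y=y^N+h\,r(\hat u).\tag{3.4}$$

On a level set of this objective, (3.3) bounds $\|r\|$, and then (3.2) bounds $u$. So $\hat u$ exists. By the optimality condition, $\hat u$ minimizes $L(\cdot,\hat y)$.

Put $\tau_k=h+t_N-t_k$ for $0\le k\le N$. Comparison with an integral gives

$$\sum_{k<j}\tau_k^{-q}\le\eta^{-1}\tau_j^{1-q}\qquad(j\le N,\ q=2,3,4).\tag{3.5}$$

**Proposition 3.2.** *There are constants $h_0$ and $C$ with the following property. Let $\phi:\mathcal K\to[0,\infty)$ satisfy $D_\theta(u,v)\le\phi(u)+\phi(v)$ for all $u,v\in\mathcal K$. Then, for $N\ge1$ and $h\ge h_0$,*

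$$E(\hat w,w^N)\le C\Big\{\frac{h^2}{N^2}\big(\|\hat y-y^0\|^2+\phi(u^0)\big)+\phi(\hat u)+\sum_{k=1}^N\frac{h^2\phi(u^k)}{\tau_k^3}+\sum_{k<N}\frac{h^2a_k}{\tau_k^2}\Big\}.\tag{3.6}$$

**Proof.** For a function $\chi$ on $\operatorname{dom}F$, define the weighted averages

$$\mathsf M_k\chi=\frac1{\tau_k}\Big[h\chi(\hat u)+\sum_{j=k}^{N-1}\lambda_j\chi(u^{j+1})\Big],\qquad0\le k\le N.$$

Let $\Theta=L(\cdot,\hat y)-L(\hat u,\hat y)\ge0$, and put

$$\Theta_k=\mathsf M_k\Theta,\qquad\mathcal D_k=\mathsf M_kD_\theta(\cdot,u^k),\qquad s_k=\mathsf M_kr=\frac{\hat y-y^k}{\tau_k}.$$

The last equality follows from Step 3 and (3.4). The definitions and the inequality $D_\theta\ge0$ give

$$\Theta_N=0,\qquad\lambda_k\big(\Theta(u^{k+1})-\Theta_{k+1}\big)=\tau_k(\Theta_k-\Theta_{k+1}),\qquad\mathsf M_{k+1}D_\theta(\cdot,u^k)\le\frac{\tau_k}{\tau_{k+1}}\mathcal D_k.$$

Take $y=\hat y$ in (3.1). The bracket on the left equals $\Theta(u^{k+1})-\Theta(u)+\langle\hat y-p^{k+1},r(u)\rangle$. Averaging over $u$ with $\mathsf M_{k+1}$ yields

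$$\begin{aligned}\tau_k(\Theta_k-\Theta_{k+1})+\lambda_k\langle\hat y-p^{k+1},s_{k+1}\rangle\le{}&\frac{\tau_k}{\tau_{k+1}}\mathcal D_k-\mathcal D_{k+1}-c_0\Delta_k^2+a_k\\&+\frac{\tau_k^2}2\|s_k\|^2-\frac{\tau_{k+1}^2}2\|s_{k+1}\|^2.\end{aligned}$$

Since $\hat y-p^{k+1}=\tau_{k+1}s_{k+1}+(y^{k+1}-p^{k+1})$, Young's inequality gives

$$\lambda_k\langle\hat y-p^{k+1},s_{k+1}\rangle\ge\Big(\lambda_k\tau_{k+1}-\frac{\bar\lambda^2}{4c_0}\Big)\|s_{k+1}\|^2-c_0\Delta_k^2.$$

Also $\tau_{k+1}^2+2\lambda_k\tau_{k+1}=\tau_k^2-\lambda_k^2$. With $C_0=\bar\lambda^2(1+1/(2c_0))$, we obtain

$$\frac{\tau_k^2-C_0}2\|s_{k+1}\|^2-\frac{\tau_k^2}2\|s_k\|^2\le\tau_k(\Theta_{k+1}-\Theta_k)+\frac{\tau_k}{\tau_{k+1}}\mathcal D_k-\mathcal D_{k+1}+a_k.\tag{3.7}$$

Let $h_0=\max\{\bar\lambda,2C_0/\eta\}$, $\pi_0=1$ and $\pi_{k+1}=\pi_k(1-C_0/\tau_k^2)$. By (3.5), $\frac12\le\pi_k\le1$. The ratio $\pi_k/\tau_k$ is nondecreasing in $k$, because $C_0/\tau_k\le\lambda_k$.

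Multiply (3.7) by $\pi_k/\tau_k^2$ and sum over $k<N$. The left side telescopes. Since $\Theta_k\ge0$ and $\Theta_N=0$, summation by parts gives

$$\sum_{k<N}\frac{\pi_k}{\tau_k}(\Theta_{k+1}-\Theta_k)\le0.$$

For $0<k<N$, the coefficient of $\mathcal D_k$ is

$$\frac{\pi_k}{\tau_k\tau_{k+1}}-\frac{\pi_{k-1}}{\tau_{k-1}^2}\le\frac1{\tau_k\tau_{k+1}}-\frac1{\tau_{k-1}^2}\le\frac C{\tau_k^3}.$$

The coefficient of $\mathcal D_0$ is at most $2/\tau_0^2$, and that of $\mathcal D_N$ is at most $-1/(8h^2)$. As $E(\hat w,w^N)=\mathcal D_N+\frac12h^2\|s_N\|^2$, it follows that

$$\frac{E(\hat w,w^N)}{8h^2}\le\frac{\|s_0\|^2}2+\frac{2\mathcal D_0}{\tau_0^2}+C\sum_{k=1}^{N-1}\frac{\mathcal D_k}{\tau_k^3}+\sum_{k<N}\frac{a_k}{\tau_k^2}.$$

Finally, insert the bound

$$\mathcal D_k\le\phi(u^k)+\frac1{\tau_k}\Big[h\phi(\hat u)+\bar\lambda\sum_{j=k+1}^N\phi(u^j)\Big].$$

Exchanging the order of summation and using (3.5) and $\tau_0\ge\eta N$, we get (3.6). ∎

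Call a pair of positive numbers $(\beta,B)$ *admissible* if $\phi=\beta+Bd^2$ satisfies the hypothesis of Proposition 3.2. Regularity and (A′) give

$$D_\theta(u,v)\le C\big(1+d(u)^2+d(v)^2\big),\tag{3.8}$$

so an admissible pair exists. Put $d_k=d(u^k)$ and $R_N=1+\max_{k\le N}d_k$. By Lemma 3.2, $R_N=o(\sqrt N)$.

**Lemma 3.3.** *Fix $\alpha\in(0,1]$ and an admissible pair $(\beta,B)$. Let $\hat w$ be a reference point for $N$ and $h=\alpha\sqrt N$. Then, as $N\to\infty$,*

$$d_N^2+E(\hat w,w^N)\le C(\alpha+\beta)+CB\sum_{k=1}^N\frac{h^2d_k^2}{\tau_k^3}+o(1).\tag{3.9}$$

**Proof.** Let $\Omega=E(\hat w,w^N)^{1/2}$, so that $\|r(\hat u)\|\le\sqrt2\,\Omega/h$. Comparing $\hat u$ with $u^*$ in (3.4) gives $F(\hat u)-F^*\le\|y^N\|\,\|r(\hat u)\|$. Since $\|y^N\|=o(h)$, inequality (3.2) yields $d(\hat u)=o(1+\Omega)$.

We bound the four terms in (3.6).

- The first is $o(1+\Omega^2)$, by Lemma 3.2.
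- The second is $\beta+o(1+\Omega^2)$.
- The third is at most $C\beta+B\sum_kh^2d_k^2/\tau_k^3$, by (3.5).
- In the fourth, the indices $k\le N/2$ contribute $O(h^2N^{-2}\sqrt N)=o(1)$. By (C′) and (3.5), the others contribute at most $Ch/\sqrt N+o(1)=C\alpha+o(1)$.

Absorbing the terms $o(1)\Omega^2$ into the left side gives the bound for $\Omega^2$. The bound for $d_N^2$ follows from $d_N\le d(\hat u)+C\Omega$. ∎

**Lemma 3.4.** *Let $M'=M+\lceil\sqrt M\,\rceil$. For all large $M$,*

$$\max_{M\le k\le M'}\|w^k-w^M\|^2+\sum_{k=M}^{M'-1}\Delta_k^2\le CR_M^2.\tag{3.10}$$

*Moreover,*

$$\sum_{k=M+1}^{M'}\big(d_k+|F(u^k)-F^*|\big)=o(\sqrt M\,R_M).\tag{3.11}$$

**Proof.** Apply Lemma 3.3 at the index $M$, with $\alpha=1$ and one fixed admissible pair. The reference point satisfies $E(\hat w,w^M)\le CR_M^2$, and hence $\|r(\hat u)\|\le CR_M/\sqrt M$. Since $\hat u$ minimizes $L(\cdot,\hat y)$,

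$$L(u^{k+1},\hat y)-L(\hat u,p^{k+1})\ge-\big(\|\hat y-y^{k+1}\|+\Delta_k\big)\|r(\hat u)\|.$$

Let $X=\max_{M\le k\le M'}E(\hat w,w^k)$. By (C′), $\sum_{k=M}^{M'}a_k\le C$. Summing (3.1) with $w=\hat w$ and using Young's inequality, we get

$$E(\hat w,w^j)+\frac{c_0}2\sum_{k=M}^{j-1}\Delta_k^2\le CR_M^2+CR_M\sqrt X\qquad(M\le j\le M').$$

Thus $X\le CR_M^2$, and (3.10) follows.

Next sum (3.1) with $w=(u^*,0)$. By (3.8), (3.10) and Lemma 3.2,

$$\sum_{k=M}^{M'-1}\lambda_k\big(F(u^{k+1})-F^*\big)\le CR_M\big(R_M+\|y^M\|\big)=o(\sqrt M\,R_M).\tag{3.12}$$

Since $\|r(u^{k+1})\|\le\Delta_k/\eta$, the sum of $\|r(u^{k+1})\|$ over this range is at most $CM^{1/4}R_M$. By (3.3), with $\epsilon$ arbitrary, the sum of $(F^*-F(u^{k+1}))_+$ is then $o(\sqrt MR_M)$. By (3.12), so is the sum of $(F(u^{k+1})-F^*)_+$. Now (3.2) gives (3.11). ∎

The last lemma is used only for quadratic induced distances.

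**Lemma 3.5.** *Suppose that $D_1,D_2$ are quadratic. Let $j<i<N$ and $\sigma=t_i-t_j$, and define $l$ by $t_l\le t_N-\sigma<t_{l+1}$. Then $j\le l<N$ and*

$$\|w^N-w^l\|^2\le C\Big(\|w^i-w^j\|^2+\sum_{k=j}^l\Delta_k^2+\sum_{k=j}^{N-1}a_k\Big).$$

**Proof.** The bounds on $l$ follow from $t_j<t_N-\sigma<t_N$. By hypothesis, $E(w,w')=\frac12\|w-w'\|_*^2$ for some inner product $\langle\cdot,\cdot\rangle_*$. Let $w(t)$ be the piecewise linear curve with $w(t_k)=w^k$. Put $\bar w^k=\frac12(w^k+w^{k+1})$ and $\tilde w^k=(u^{k+1},p^{k+1})$.

Let $t\in(t_k,t_{k+1})$ and $t-\sigma\in(t_n,t_{n+1})$. Use (3.1) at step $k$ with $w=\tilde w^n$, and at step $n$ with $w=\tilde w^k$. Divide by the respective step sizes and add. The Lagrangian terms cancel, leaving

$$0\le\langle\dot w(t),\tilde w^n-\bar w^k\rangle_*+\langle\dot w(t-\sigma),\tilde w^k-\bar w^n\rangle_*-c_0\Delta_k^2/\bar\lambda+(a_k+a_n)/\eta.$$

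The vectors $\dot w(t)$, $\tilde w^k-w(t)$ and $\bar w^k-w(t)$ have norm at most $C\Delta_k$. The corresponding vectors at $t-\sigma$ have norm at most $C\Delta_n$. Therefore

$$\begin{aligned}\frac d{dt}\tfrac12\|w(t)-w(t-\sigma)\|_*^2&\le\langle\dot w(t),w(t)-\bar w^k\rangle_*+C(\Delta_k\Delta_n+\Delta_n^2+a_k+a_n)-c_0\Delta_k^2/\bar\lambda\\&\le\langle\dot w(t),w(t)-\bar w^k\rangle_*+C(\Delta_n^2+a_k+a_n).\end{aligned}$$

The first term on the right has integral zero over $[t_k,t_{k+1}]$. Integrate from $t_i$ to $t_N$, and use $\|w(t_N-\sigma)-w^l\|\le\Delta_l$. ∎

**Theorem 3.1.** *Let $H_1,H_2$ be regular, let (A′), (C′) and (D) hold, and let $\{(u^k,y^k)\}$ be generated by SC-PMA.*

*(i) The sequence $\{u^k\}$ is bounded, $\|y^k\|=o(\sqrt k)$, and*

$$\frac1{\sqrt N}\sum_{N<k\le N+\sqrt N}\big(\operatorname{dist}(u^k,S)+|F(u^k)-F^*|\big)\to0.$$

*(ii) If (P) has a unique solution $u^*$, then $u^k\to u^*$.*

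*(iii) If $D_1,D_2$ are quadratic, then $\operatorname{dist}(u^k,S)\to0$.*

*In cases (ii) and (iii), every limit point of $\{(u^k,y^k)\}$ is a saddle point of $L$. In particular, in these cases $\|y^k\|\to\infty$ if (P) has no Lagrange multiplier.*

**Proof.** (i) Fix $\alpha\in(0,1]$ and let $h=\alpha\sqrt N$. We claim that

$$\sum_{k=1}^N\frac{h^2d_k^2}{\tau_k^3}=o(R_N^2).\tag{3.13}$$

Fix $\Lambda\ge1$. By (3.5), the indices $k<N-\Lambda\sqrt N$ contribute at most $CR_N^2/\Lambda^2$ for large $N$. The remaining indices are covered by at most $C\Lambda$ intervals $(M,M']$ with $N/2\le M<N$. Each of their terms is at most $R_Nd_k/h$, so by (3.11) they contribute $o(R_N^2)$. Since $\Lambda$ is arbitrary, (3.13) holds.

Take $\alpha=1$ and a fixed admissible pair. Then (3.9) and (3.13) give $d_N\le C+R_N/2$ for all large $N$, and hence for all $N$ after enlarging $C$. As $R_N$ is nondecreasing, this implies $R_N\le1+C+R_N/2$. So $\{R_N\}$, and with it $\{u^k\}$, is bounded. The other assertions follow from Lemma 3.2 and (3.11).

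(ii) Let $\beta>0$. By continuity of $D_\theta$ at $(u^*,u^*)$, there is $\rho>0$ such that $D_\theta(u,v)\le\beta$ whenever $d(u)^2+d(v)^2\le\rho^2$. For the other pairs $u,v$, inequality (3.8) gives

$$D_\theta(u,v)\le C(1+\rho^{-2})\big(d(u)^2+d(v)^2\big).$$

Hence $(\beta,B)$ is admissible for some $B$. Since $R_N$ is bounded, (3.9) and (3.13) give $\limsup d_N^2\le C(\alpha+\beta)$. Let $\alpha,\beta\to0$.

(iii) We show that a fixed proportion of the last $\sqrt N$ iterates lie near $w^N$. Fix $\epsilon>0$. By (C′), there is $\alpha\in(0,\frac12]$ such that the $a_k$ with $k$ in

$$I_N=\{k:\ N-\alpha\sqrt N\le k<N\}$$

sum to at most $\epsilon^2$ for all large $N$. For large $N$, the set $I_N$ lies in a single interval $(M,M']$. So Lemma 3.4 and (i) give

$$\sum_{k\in I_N}\Delta_k^2\le C,\qquad\sum_{k\in I_N}d_k=o(\sqrt N).\tag{3.14}$$

By (3.10), the points $w^k$ with $k\in I_N$ can be covered by $P$ sets of diameter $\epsilon$, where $P$ is independent of $N$.

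Let $\gamma=\eta/(5P\bar\lambda)$ and $n_q=\lfloor\alpha\gamma^q\sqrt N\rfloor$. By (3.14), there is an integer $J$, independent of $N$, such that some $q\in\{0,\dots,J-1\}$ satisfies

$$\sum_{n_{q+1}<N-k\le n_q}\Delta_k^2\le\epsilon^2.\tag{3.15}$$

Put $n=n_q$. One covering set contains $w^k$ for at least $n/P$ indices $k\in[N-n,N)$. Let $i$ be the largest of them. At least $n/(2P)-1$ of these indices $j$ satisfy $i-j\ge n/(2P)$.

For each such $j$, let $l=l(j)$ be as in Lemma 3.5. For large $N$,

$$N-l\ge\frac{t_i-t_j}{\bar\lambda}\ge\frac{\eta n}{2P\bar\lambda}>n_{q+1}.$$

Thus $[j,l]$ lies in the range of the sum (3.15). Lemma 3.5 gives $\|w^N-w^l\|\le C\epsilon$, so $d_l\ge d_N-C\epsilon$.

Each $l$ arises from at most $1+\bar\lambda/\eta$ indices $j$. Hence there are at least $\kappa\sqrt N$ distinct such $l\in I_N$, with $\kappa>0$ independent of $N$. By (3.14), $\limsup d_N\le C\epsilon$, and (iii) follows.

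For the final assertion, suppose that $d_k\to0$ and $w^{k_j}\to(u^\infty,y^\infty)$. Then $u^\infty\in S$ and $r(u^k)\to0$, and (3.3) gives $\liminf F(u^k)\ge F^*$. For each fixed $i\ge0$, we also have $p^{k_j+i+1}\to y^\infty$.

Fix $u\in\operatorname{dom}F$, and sum (3.1) with $w=(u,y^\infty)$ over $n$ steps starting at $k_j$. Letting $j\to\infty$ and using $a_k\to0$, we obtain

$$n\eta\,\big(F^*-L(u,y^\infty)\big)_+\le\sup_kD_\theta(u,u^k)<\infty.$$

Since $n$ is arbitrary, $L(u,y^\infty)\ge F^*$. So $(u^\infty,y^\infty)$ is a saddle point. ∎

**Remark 3.1.** Step 2 enters the proof only through (3.1). That inequality also holds, with $D_1=D_2=0$, for the Euclidean PCPM method applied to $f+\delta_{\mathcal K_1}$ and $g+\delta_{\mathcal K_2}$. Under (A′), (C′) and (D), the whole theorem therefore applies to that method. With constant steps, it is the primal-dual hybrid gradient method studied in [6].

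## 4. Counterexamples

Throughout this section,

$$\mathcal K_1=\mathbb R^3_+,\quad\mathcal K_2=\mathbb R_+,\quad\mathbb Ax=(x_1,x_2),\quad b=(2,2),\quad\|\mathbb B\|\le1,\quad\lambda_k=1,\quad\theta_1=\theta_2=5.$$

Thus (D) holds. We let $H_1$ be any proximal distance with $\|\nabla_1H_1(x,x')\|\le C\|x-x'\|$ on $[1,3]^3$. The distances of Examples 2.1 and 2.2 and the Kullback–Leibler distance all qualify.

**Theorem 4.1.** *In each of the following cases there are a problem (P) with a unique solution and an SC-PMA sequence with $\zeta_k=0$ whose primal part has a limit point outside $S$.*

*(a) Let $H_2$ be any proximal distance, and let $\bar\varepsilon_k>0$ satisfy $\sqrt k\,\bar\varepsilon_k\to\infty$. The errors can be chosen so that $\varepsilon_k\le\bar\varepsilon_k$ for all large $k$.*

*(b) Let $H_2(z,z')=\psi(z)-\psi(z')-\psi'(z')(z-z')$, where $\psi$ is continuous and strictly convex on $[0,\infty)$, differentiable on $(0,\infty)$, and $\psi'(0+)=-\infty$. The errors can be chosen so that $\sum_k\varepsilon_k<\infty$.*

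With $\psi(z)=z\log z$, case (b) shows that assumption (B) of [1] cannot be dropped for the Kullback–Leibler distance. The next three subsections prove the theorem.

### 4.1. Common Construction

We prescribe $\{x^k\}$ first and define $f$ afterwards. Divide the indices $k\ge1$ into consecutive finite *stages* $j=1,2,\dots$. In stage $j$, put

$$x^k=(2,2,2)+(v_j+s^km_j,\ s^k)\in[1,3]^3.$$

Here $v_j,m_j\in\mathbb R^2$ tend to zero, $s^k\in[0,1]$, and the first coordinate of $x^k$ always exceeds $2$.

Take $x^0=x^1$ and $y^0=0$, and compute $z^k,p^k,y^k$ by the exact formulas of SC-PMA. Let

$$q^k=y^k-\mathbb B(z^k-z^{k-1})=p^k+\mathbb A(x^k-x^{k-1}),$$

and let $Q_j$ be the last $q^k$ of stage $j$. We shall ensure that

$$\sum_j\|Q_j\|\,\|v_j-v_{j+1}\|<\infty.\tag{4.1}$$

Define $c_j=-\sum_{i\ge j}\langle Q_i,v_i-v_{i+1}\rangle$, and set $F_k=c_j+s^k$ in stage $j$. Then $c_j\to0$ and, for $q\in\mathbb R^2$,

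$$\big(c_{i+1}+\langle q,v_{i+1}\rangle\big)-\big(c_i+\langle q,v_i\rangle\big)=\langle Q_i-q,\ v_i-v_{i+1}\rangle.\tag{4.2}$$

Let $f$ be the largest closed convex function with $f(x^k)\le F_k$ for all $k\ge1$. Put

$$\Gamma_k=\sup_{l\ge1}\big\{F_k-F_l+\langle q^k,\mathbb A(x^k-x^l)\rangle\big\}.$$

The affine function $x\mapsto F_k-\Gamma_k-\langle q^k,\mathbb A(x-x^k)\rangle$ is at most $F_l$ at each $x^l$, so it minorizes $f$. Hence $-\mathbb A^*q^k\in\partial_{\Gamma_k}f(x^k)$.

The vector required in Step 2 differs from $-\mathbb A^*q^k$ by at most $C\|x^k-x^{k-1}\|$. Since $\operatorname{dom}f\subset[1,3]^3$, Step 2 holds with

$$\varepsilon_{k-1}=\Gamma_k+C\|x^k-x^{k-1}\|,\tag{4.3}$$

where $C$ depends only on $H_1$.

The function $f$ is the lower envelope of the convex hull of the compact set $\operatorname{cl}\{(x^k,F_k)\}$. The constraint $x_1=2$ leaves only convex combinations of the limit points $((2,2,2+s),s)$ of this set. So every feasible $x$ has the form $(2,2,2+s)$ with $0\le s\le\limsup s^k$, and $f(x)=s$.

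### 4.2. Example 1: Proof of (a)

Take $\mathbb B=0$, $g(z)=(z-1)^2$ and $z^k=1$, so that $q^k=y^k$. We choose increasing integers $n_j$ successively, with $n_j\ge2(1+\|y^k\|)$ for all $k$ before stage $j$. Put

$$v_j=\frac{4^{-j}}{n_j}\,(1,2^{-j}),\qquad\nu_j=(-2^{-j-1},1).$$

Stage $j$ begins with $8^{j+1}n_j^2$ steps in which $s^k=0$. These steps raise $\langle\nu_j,y\rangle$ by $4n_j$ and each coordinate of $y$ by at least $8n_j$. Call the resulting multiplier $P_j$, and set

$$\Upsilon_j=1+\langle\nu_j,P_j\rangle\ge3n_j,\qquad m_j=-\nu_j/\Upsilon_j.$$

In the remaining $2n_j$ steps, $s^k$ rises to $1$ and returns to $0$ in increments of $1/n_j$. During these steps,

$$\|y^k-P_j\|\le2n_j\|v_j\|+n_j\|m_j\|\le1.$$

Since $\|Q_j\|\le C2^jn_j$, condition (4.1) holds.

We have $\langle\nu_j,y^k\rangle\le\Upsilon_j$ for every $k$. Up to $P_j$, this follows from the choice of $n_j$ and from $\langle\nu_j,v_j\rangle>0$. In the rest of stage $j$, it follows from $2n_j\langle\nu_j,v_j\rangle\le1$ and $\langle\nu_j,m_j\rangle<0$. It persists afterwards, because $\langle\nu_j,v_i\rangle\le0$ and $\langle\nu_j,m_i\rangle<0$ for $i>j$. Consequently, for $k$ in stage $j$,

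$$1+\langle y^k,m_i\rangle\ge0\quad\text{for all }i,\qquad s^k\big(1+\langle y^k,m_j\rangle\big)\le1/n_j.\tag{4.4}$$

For such $k$, we also have the componentwise inequalities $y^k\ge Q_i$ for $i<j$, $y^k\le Q_j+(2,2)$, and $y^k\le Q_i$ for $i>j$. Since $v_i\ge v_{i+1}$ componentwise, (4.2) gives

$$c_j+\langle y^k,v_j\rangle\le c_i+\langle y^k,v_i\rangle+C/n_j\quad\text{for all }i.$$

Together with (4.4), this yields $\Gamma_k\le C/n_j$.

Moreover, $\|x^{k+1}-x^k\|\le C/n_j$ for $k$ in stage $j$, and this stage ends by the index $C8^jn_j^2$. By (4.3),

$$\varepsilon_{k-1}\le C8^{j/2}/\sqrt k\qquad\text{for }k\text{ in stage }j,$$

with $C$ independent of the integers $n_i$. For $j\ge2$, stage $j$ starts after the index $n_{j-1}$. We may choose $n_{j-1}$ so large that $\sqrt k\,\bar\varepsilon_{k-1}\ge C8^{j/2}$ for all $k\ge n_{j-1}$. Then $\varepsilon_k\le\bar\varepsilon_k$ after the first stage.

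The unique solution is $x=(2,2,2)$, $z=1$, whereas $(2,2,3)$ is a limit point of $\{x^k\}$. ∎

### 4.3. Example 2: Proof of (b)

Take $\mathbb Bz=(0,z)$, $g=0$, $m_j=0$ and $s^k=0$. The only feasible point is then $x=(2,2,2)$, $z=0$.

The function $\Phi(z)=\psi'(z)+5z$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $\omega^k$ be the second coordinate of $\mathbb Ax^k-b$. The iteration reads

$$\Phi(z^{k+1})=\Phi(z^k)-(y_2^k+\omega^k+z^k),\qquad y_2^{k+1}=y_2^k+\omega^{k+1}+z^{k+1}.\tag{4.5}$$

Convexity and continuity of $\psi$ give $z\Phi(z)\to0$ and $H_{\theta_2}(0,z)\to0$ as $z\downarrow0$. Also $H_{\theta_2}(0,z)=\int_{-\infty}^{\Phi(z)}\Phi^{-1}(t)\,dt$. So we can fix $z_*>0$ with

$$\sum_{i\ge0}\Phi^{-1}\big(\Phi(z_*)-i/4\big)\le z_*+4H_{\theta_2}(0,z_*)<\tfrac14.\tag{4.6}$$

*Free motion.* When $\omega^k\equiv0$, recursion (4.5) is SC-PMA for $\min\{0:z=0,\ z\ge0\}$. By (3.1) with $D=H_2$, the quantity

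$$\mathcal E^k=H_{\theta_2}(0,z^k)+\tfrac12(y_2^k)^2$$

is nonincreasing. If $\mathcal E\le3$ initially, then $|y_2^k|\le\sqrt6$ and $z^k\le1.1$ throughout. Since $y_2^k$ increases, it has a limit $\ell$, and $\sum z^k<\infty$.

We have $\ell>0$. Otherwise $\Phi(z^{k+1})\ge\Phi(z^k)-z^k$ would keep $\Phi(z^k)$ bounded below, although $z^k\to0$. It follows that $\Phi(z^k)=-(\ell+o(1))k$.

*One cycle.* Start from a state with $\omega=0$ and $\mathcal E\le3$; initially this holds if $z^0$ is small. Let $\ell$ be the limit of the free motion from this state, and fix an integer $M$ with $(M-9)\ell\ge70$. For a small $\rho$ with $1/\rho\in\mathbb N$, perform three stages:

1. Use $v=(3\rho,0)$ for $M/\rho$ steps.
2. Use $v=(2\rho,-\rho)$ for $\lceil(\ell+3/2)/\rho\rceil\le4/\rho$ steps.
3. Use $v=(\rho,0)$ until $z^k\ge z_*$ for the first time.

The asymptotic statements below refer to $\rho\to0$, with the starting state fixed.

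Call the $22/\rho$ steps that follow step $(M-9)/\rho$ of the cycle the *quiet period*. At its start, $\Phi(z^k)\le-69/\rho$ and $y_2^k=\ell+o(1)$. During it, $y_2^k\ge-2$, so $\Phi(z^k)$ rises by at most $3$ per step. Hence $z^k\le\Phi^{-1}(-1/\rho)=o(\rho)$ throughout the quiet period. This period therefore includes at least $9/\rho$ steps of the third stage. That stage is a free motion starting from $y_2=-3/2+o(1)$, with $\mathcal E\le3$.

The third stage ends. Indeed, while $z^k<z_*$ and $y_2^k\le-\frac12$, the value $\Phi(z^k)$ rises by at least $\frac14$ per step. By (4.6), the values $z^k<z_*$ produced in this way sum to less than $\frac14$. By induction, $y_2^k\le-\frac12$ until $z^k$ reaches $z_*$. Since $\Phi\ge-O(1/\rho)$ at the start of the stage, this takes $O(1/\rho)$ steps.

The cycle thus ends with $z^k\ge z_*$, $\omega=0$ and $\mathcal E\le3$. It increases $y_1$ by an amount bounded independently of $\rho$. Repeat it indefinitely, choosing each new $\rho$ so small that $3\rho$ is below the previous $\rho$ and (4.1) holds.

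*The errors.* The coordinate $q_1^k=y_1^k$ is increasing, and $|q_2^k|\le4$ for all $k$. At the two switches inside a cycle, $v_i-v_{i+1}=\rho(1,\pm1)$. We claim that at these switches

$$|q_2^k-Q_{i,2}|\le|q_1^k-Q_{i,1}|\qquad\text{for all }k.$$

Inside the quiet period, this holds because each step changes $q_2$ by less than it changes $q_1$. Outside it, the right side is at least $8$.

At a switch between cycles, $v_i-v_{i+1}$ is a positive multiple of $(1,0)$. So for every $i$, the number $\langle Q_i-q^k,v_i-v_{i+1}\rangle$ is nonnegative up to the end of stage $i$ and nonpositive afterwards. By (4.2), $\Gamma_k=0$ for all $k$. Hence (4.3) gives

$$\sum_k\varepsilon_k\le C\sum_j\|v_j-v_{j+1}\|<\infty.$$

The bounded sequence $\{z^k\}$ has a limit point that is at least $z_*$, and such a point is infeasible. ∎

## 5. Conclusion

For regular distances, bounded solution sets and step sizes satisfying (D), SC-PMA keeps its primal iterates bounded without Lagrange multipliers and with errors of order $k^{-1/2}$. The iterates converge when the solution is unique, and they approach the solution set when the induced distances are quadratic. The order of the errors is optimal, and regularity cannot be omitted.

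Two questions remain open here. For nonquadratic induced distances and several solutions, we proved only boundedness and the averaged statement in Theorem 3.1(i), and we do not know whether all primal limit points are optimal. We also do not know whether the growth bound in Definition 2.2 is needed.

## References

[1] E. A. Papa Quiroz, M. A. Cano Lengua, J. C. Lopez Luis, and R. Ichpas Tapia, "A Symmetric Cone Proximal Multiplier Algorithm," *International Journal of Engineering Trends and Technology*, vol. 71, no. 1, pp. 257-270, 2023.

[2] G. Chen and M. Teboulle, "A Proximal-Based Decomposition Method for Convex Minimization Problems," *Mathematical Programming*, vol. 64, pp. 81-101, 1994.

[3] A. Auslender and M. Teboulle, "Entropic Proximal Decomposition Methods for Convex Programs and Variational Inequalities," *Mathematical Programming*, vol. 91, pp. 33-47, 2001.

[4] M. Kyono and M. Fukushima, "Nonlinear Proximal Decomposition Method for Convex Programming," *Journal of Optimization Theory and Applications*, vol. 106, pp. 357-372, 2000.

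[5] O. Sarmiento, E. A. Papa Quiroz, and P. R. Oliveira, "A Proximal Multiplier Method for Separable Convex Minimization," *Optimization*, vol. 65, pp. 501-537, 2016.

[6] Y. Malitsky, "The Primal-Dual Hybrid Gradient Method Reduces to a Primal Method for Linearly Constrained Optimization Problems," arXiv:1706.02602.

[7] E. K. Ryu, Y. Liu, and W. Yin, "Douglas–Rachford Splitting and ADMM for Pathological Convex Optimization," *Computational Optimization and Applications*, vol. 74, pp. 747-778, 2019.

[8] R. Andrews, J. Carpentier, and A. Taylor, "Augmented Lagrangian Methods for Infeasible Convex Optimization Problems and Diverging Proximal-Point Algorithms," arXiv:2506.22428.

[9] "Essential Multiplier Methods for Degenerate Convex Constraint Representations," arXiv:2612.42148.

[10] O. Shamir and T. Zhang, "Stochastic Gradient Descent for Non-Smooth Optimization: Convergence Results and Optimal Averaging Schemes," *International Conference on Machine Learning*, 2013.

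[11] M. Zamani and F. Glineur, "Exact Convergence Rate of the Last Iterate in Subgradient Methods," arXiv:2307.11134.

[12] O. Güler, "On the Convergence of the Proximal Point Algorithm for Convex Minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403-419, 1991.

[13] Y. Kobayashi, "Difference Approximation of Cauchy Problems for Quasi-Dissipative Operators and Generation of Nonlinear Semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640-665, 1975.

[14] Y. Cai et al., "Fast Last-Iterate Convergence of Learning in Games Requires Forgetful Algorithms," *Advances in Neural Information Processing Systems*, 2024.

[15] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[16] M. Baes, "Convexity and Differentiability Properties of Spectral Functions and Spectral Mappings on Euclidean Jordan Algebras," *Linear Algebra and Its Applications*, vol. 422, pp. 664-700, 2007.

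[17] Yu. E. Nesterov and M. J. Todd, "Self-Scaled Barriers and Interior-Point Methods for Convex Programming," *Mathematics of Operations Research*, vol. 22, pp. 1-42, 1997.

[18] A. Auslender and M. Teboulle, "Interior Gradient and Proximal Methods for Convex and Conic Optimization," *SIAM Journal on Optimization*, vol. 16, pp. 697-725, 2006.

[19] S. Pan and J.-S. Chen, "Interior Proximal Methods and Central Paths for Convex Second-Order Cone Programming," *Nonlinear Analysis*, vol. 73, pp. 3083-3100, 2010.

[20] J. López and E. A. Papa Quiroz, "Construction of Proximal Distances over Symmetric Cones," *Optimization*, vol. 66, pp. 1301-1321, 2017.

[21] A. Auslender, M. Teboulle, and S. Ben-Tiba, "A Logarithmic-Quadratic Proximal Method for Variational Inequalities," *Computational Optimization and Applications*, vol. 12, pp. 31-40, 1999.

[22] F. Ma, "A Revisit of Chen-Teboulle's Proximal-Based Decomposition Method," arXiv:2006.11255.
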